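# Differentially Private Hierarchical Clustering with Optimal Additive Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Imola, Epasto, Mahdian, Cohen-Addad and Mirrokni placed the additive error of $\epsilon$-edge-private hierarchical clustering, under Dasgupta's objective, between $\Omega(n^2/\epsilon)$ and $O(n^2\log n/\epsilon)$. We determine it up to constants: for approximation ratio $1+\gamma\le 3/2$, it is $\Theta\big(\frac{n^2}{\epsilon}\log\min\{n,1/\gamma\}\big)$. We then give two efficient $(\epsilon,\delta)$-private algorithms. The first has ratio $O(\sqrt{\log n})$ and additive error $n^2(\log\log n)^{O(1)}/\epsilon$, where the best earlier bound was $n^2\,\mathrm{polylog}\,n$. The second has ratio $O(\log^4 n)$ and the optimal additive error $O(n^2/\epsilon)$.

## 1 Introduction

A hierarchical clustering arranges a data set in a tree, so that similar items meet near the leaves. The objective of Dasgupta (2016) turns this into an optimization problem on a weighted similarity graph. When the weights record relationships between people, the tree can expose them, and it is natural to require edge-level differential privacy (DP).

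Imola et al. (2023) gave the first approximation guarantees in this setting. They proved that additive error $\Omega(n^2/\epsilon)$ is necessary, that $O(n^2\log n/\epsilon)$ is achievable in exponential time, and that $\tilde O(n^{2.5}/\epsilon)$ is achievable in polynomial time with ratio $O(\sqrt{\log n})$. The logarithmic gap between the first two bounds remains in the recent account of Imola, Pagh and Retschmeier (2026).

Eliáš et al. (2026) lowered the polynomial-time error to $n^2\,\mathrm{polylog}\,n$ by releasing a synthetic graph that preserves all cuts. Liu and Meng (2026) then showed that the best additive cut error of such a graph is $\Theta(n\log n/\epsilon)$. Charging this error to the top split of the tree already costs $n^2\log n/\epsilon$. Our algorithms go below that bound, and they do not release a graph that preserves cuts.

**Main contributions.** First, Section 4 raises the lower bound for ratio $1+\gamma$ to $\Omega\big(\frac{n^2}{\epsilon}\log\min\{n,1/\gamma\}\big)$, even under approximate DP. In particular, purely additive error must be $\Omega(n^2\log n/\epsilon)$.

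Second, Section 5.1 and Section 6 give the two efficient algorithms. The first keeps the best known non-private ratio and is within a $(\log\log n)^{O(1)}$ factor of the optimal additive error. The second attains the optimal additive error.

Finally, Section 5.2 matches the lower bound for every $\gamma\le 1/2$ with an exponential-time, pure DP algorithm.

| Result | Time | Ratio | Additive error |
|---|---|---|---|
| Imola et al. (2023) | exponential | $1$ | $\Omega(n^2/\epsilon)$, $O(n^2\log n/\epsilon)$ |
| **Theorems 1 and 3** | exponential | $1+\gamma$ | $\Theta(n^2\log\min\{n,1/\gamma\}/\epsilon)$ |
| Imola et al. (2023) | polynomial | $O(\sqrt{\log n})$ | $\tilde O(n^{2.5}/\epsilon)$ |
| Eliáš et al. (2026), constant $\epsilon$ | polynomial | $O(\sqrt{\log n})$ | $n^2\,\mathrm{polylog}\,n$ |
| **Theorem 2(a)** | expected polynomial | $O(\sqrt{\log n})$ | $n^2(\log\log n)^{O(1)}/\epsilon$ |
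| **Theorem 2(b)** | expected polynomial | $O(\log^4 n)$ | $O(n^2/\epsilon)$ |

Our guarantees bound the expected cost, following the definition of Imola et al. (2023). The guarantee of Eliáš et al. (2026) holds with high probability.

## 2 Related Work

**Hierarchical clustering.** The best known non-private ratio is $O(\sqrt{\log n})$. It comes from applying the algorithm of Arora, Rao and Vazirani (2009) recursively (Charikar and Chatziafratis, 2017; Cohen-Addad et al., 2019). We reuse the charging argument of Charikar and Chatziafratis.

**Private lower bounds.** Deng et al. (2025) extended the $\Omega(n^2/\epsilon)$ bound to graphs with public topology. Imola, Pagh and Retschmeier (2026) proved it under approximate DP for ratio $1$. The resampling step in our lower bound is a standard reconstruction argument, used in their paper and by Liu and Meng (2026). What we add is an instance that forces the tree to be unbalanced.

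**Private cuts.** Stabilizing a semidefinite program by regularization and sampling a Gaussian from its solution is due to Eliáš et al. (2020). The noisy minimum cut of Lemma 1 follows Dalirrooyfard et al. (2023) and Chandra et al. (2026). Subsampling was used to turn one-sided privacy into DP by Li et al. (2012) and Ghazi et al. (2024).

**Other techniques.** Lemma 7(c) is a form of the Arora–Rao–Vazirani structure theorem. Our proof adapts the variance argument in the lecture notes of Barak and Steurer (2016). Section 6.2 flips spins and fields together, a device from the random-field Ising model (see Ding and Zhuang, 2024). Section 6.3 alternates cuts and flows in the spirit of Khandekar, Rao and Vazirani (2009).

## 3 Preliminaries

### 3.1 Hierarchical Clustering

The input is a vector $w\ge0$ of weights on the unordered pairs of an $n$-element set $V$. For a rooted tree $T$ with leaves $V$, let $d_T(u,v)$ be the number of leaves below the lowest common ancestor of $u$ and $v$. Define
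$$\mathrm{cost}_w(T)=\sum_{uv}w_{uv}\,d_T(u,v),\qquad \mathrm{OPT}=\min_T\mathrm{cost}_w(T).$$
Refining a tree never raises its cost, so we take all trees to be binary. An algorithm is an *$(a,b)$-approximation* if its expected cost is at most $a\,\mathrm{OPT}+b$ on every input.

**Additional notation.** We write $w(\partial S)$ for the weight of the cut $(S,V\setminus S)$, and $w[U]$ for the graph induced on $U$. A cut is *$\beta$-balanced* if both sides have at least $\beta n$ vertices, and $\mathrm{bal}(w)$ is the least weight of a $\frac14$-balanced cut.

For a vector $x$, we write $x(S)=\sum_{v\in S}x_v$. The vector $x^\circ$ is $x$ minus its mean, $x_+$ is its positive part, and $\mathrm{clip}(x)$ truncates its entries to $[-1,1]$. For matrices, $\|\cdot\|_1$ is the entrywise norm. We assume exact sampling from the standard distributions we use.

### 3.2 Differential Privacy

Two distributions $P,P'$ are *$(\epsilon,\delta)$-close* if $P(O)\le e^\epsilon P'(O)+\delta$ for all events $O$, and vice versa. An algorithm is *$(\epsilon,\delta)$-DP* if its outputs on $w$ and $w'$ are $(\epsilon,\delta)$-close whenever $\|w-w'\|_1\le1$. The input parameter $\epsilon$ always lies in $(0,1]$.

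Call an algorithm *$(\epsilon,\delta)$-pair-private* if changing a single weight by $t\le1$ gives $(\epsilon t,\delta)$-close outputs. Changing the pairs one at a time shows that such an algorithm is $(\epsilon,n^2e^\epsilon\delta)$-DP.

**Fact 1** (Dwork et al., 2006; Bun and Steinke, 2016). *Let $\xi$ have i.i.d. $\mathrm{Lap}(\nu)$ entries. Then $x+\xi$ and $x'+\xi$ are $(\|x-x'\|_1/\nu,0)$-close. They are also $(s^2/2+s\sqrt{2\ln(1/\delta)},\delta)$-close, where $s=\|x-x'\|_2/\nu$.*

For $h\in\mathbb R^V$, the procedure $\mathsf{Cut}_\epsilon(w,h)$ draws $\xi$ with i.i.d. $\mathrm{Lap}(2/\epsilon)$ entries and returns the set $S$ maximizing $(h+\xi)(S)-w(\partial S)$. This is one minimum $s$–$t$ cut computation. The next two lemmas are proved in Appendix A.

**Lemma 1.** *For fixed $h$, $\mathsf{Cut}_\epsilon$ is $(\epsilon,0)$-pair-private. Its output $S$ satisfies, for every $S'$,*
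$$h(S)-w(\partial S)\ge h(S')-w(\partial S')-\|\xi\|_1.$$
*In particular, $w(\partial S)\le h(S)+\|\xi\|_1$.*

Write $N\sim\mathrm{Poi}(pw)$ when the $N_{uv}$ are independent Poisson variables with means $pw_{uv}$.

**Lemma 2.** *Let $N\sim\mathrm{Poi}(pw)$.*

*(a) Suppose $C\ge1$ and $\Pr[\mathcal B(M+1_{uv})\in O]\le C\Pr[\mathcal B(M)\in O]+\delta$ for all integer inputs $M$, pairs $uv$ and events $O$. Then $w\mapsto\mathcal B(N)$ is $(Cp,e^{Cp}\delta)$-pair-private.*

*(b) $\mathbb E\max_S\big[\tfrac p2w(\partial S)-N(\partial S)\big]\le n$.*

## 4 Lower Bounds

Our instance hides a light sparse graph under a heavy star. The star forces a near-optimal tree to break the vertices into many small groups that are far apart. A light edge is then cheap only if the algorithm puts its endpoints in one group, which privacy makes unlikely.

**Theorem 1.** *There is a constant $c_0>0$ such that the following holds for large $n$. If $\delta\le c_0\epsilon$ and $1\le 1+\gamma\le c_0n$, then every $(\epsilon,\delta)$-DP $(1+\gamma,b)$-approximation has*
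$$b=\Omega\Big(\frac{n^2}{\epsilon}\log(2+K)\Big),\qquad K=\min\{n,\,1/\gamma,\,\epsilon/\delta\}.$$

At $\gamma=0$, the theorem shows that the exponential mechanism of Imola et al. (2023) is optimal. For large $\gamma$, it shows that additive error $\Omega(n^2/\epsilon)$ remains necessary when approximate DP and a large ratio are allowed together.

### 4.1 Proof of Theorem 1

Split $V$ into a hub $o$ and sets $A,B$ of sizes $\lfloor\frac{n-1}2\rfloor$ and $\lceil\frac{n-1}2\rceil$. Draw a uniformly random function $\phi:A\to B$. For a real $k\ge0$ and an integer $W\ge1$, give weight $kW$ to every pair $ov$ and weight $W$ to every pair $u\phi(u)$. Expectations are over $\phi$ and the algorithm.

Given a tree $T$, let $H_1,H_2,\dots$ be the leaf sets of the subtrees hanging off the path from $o$ to the root, in that order. Put $Z=\sum_i|H_i|^2$. For $v\in H_j$ we have $d_T(o,v)=1+\sum_{i\le j}|H_i|$. Summing over $v$ gives
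$$\mathrm{cost}(T)=C_0+\frac{kW}{2}Z+W\sum_{u\in A}d_T(u,\phi(u)),\qquad C_0=kW\Big(n-1+\frac{(n-1)^2}2\Big).\tag{1}$$
Take the groups to be the sets $\{v\}\cup\phi^{-1}(v)$ for $v\in B$. Then the last sum is at most $Z$, and $\mathbb EZ\le5|B|$. Hence
$$\mathbb E\,\mathrm{OPT}\le C_0+\tfrac52\big(\tfrac k2+1\big)Wn.\tag{2}$$

Now let $T$ be the algorithm's output. Fix $u\in A$, and let $T'$ be the output after $\phi(u)$ is resampled. Then $T'$ has the law of $T$ and is independent of $\phi(u)$. The two inputs are at distance at most $2W$. By group privacy, for any family $O_v$ of sets of trees,
$$\Pr[T\in O_{\phi(u)}]\le e^{2W\epsilon}\big(\Pr[T'\in O_{\phi(u)}]+\delta/\epsilon\big),\tag{3}$$
and the same holds with $T$ and $T'$ exchanged.

**Case $K\ge80000$.** Take $k=K/200\ge400$ and $W=\lfloor\ln k/(4\epsilon)\rfloor\ge\ln k/(8\epsilon)$. We claim that $\mathbb E\,\mathrm{cost}(T)\ge C_0+Wn^2/18$. If $\mathbb EZ>n^2/k$, this follows from (1).

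Otherwise, let $s$ count the vertices $u\in A$ that lie in a different group from $\phi(u)$. Summing (3) over $u$ and using $\sum_i|H_i\cap A||H_i\cap B|\le Z/4$, we get
$$|A|-\mathbb Es\le\sqrt k\Big(\frac{\mathbb EZ}{4|B|}+\frac{|A|}k\Big)\le\frac{2n}{\sqrt k}\le\frac n{10}.$$
So $\mathbb Es\ge n/3$. Each counted $u$ has $d_T(u,\phi(u))\ge d_T(o,u)$, and the $i$-th smallest of these distances to $o$ is at least $i$. The last sum in (1) is therefore at least $s^2/2$, which proves the claim.

Combining the claim with (2) and the trivial bound $\mathrm{OPT}\le2kWn^2$ gives
$$b\ge Wn^2\Big(\frac1{18}-\frac{4k}n-2\gamma k\Big)\ge\frac{Wn^2}{40}.$$

**Case $K<80000$.** Take $k=0$ and $W=\lceil1/\epsilon\rceil$. At most $|B|/2$ vertices lie within $d_{T'}$-distance $|B|/2$ of $u$. Thus $d_{T'}(u,\phi(u))>|B|/2$ with probability at least $1/2$. By (3), the same event holds for $T$ with probability at least $e^{-4}/2-c_0$. So the expected cost is $\Omega(Wn^2)$, while $(1+\gamma)\mathbb E\,\mathrm{OPT}\le\frac52c_0Wn^2$. For small $c_0$ this gives $b=\Omega(n^2/\epsilon)$. ∎

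## 5 Algorithms for Private Hierarchical Clustering

We first state the efficient algorithms and reduce them to a cut problem. We then match Theorem 1 in exponential time.

### 5.1 Polynomial-Time Algorithms

**Theorem 2.** *Fix a constant $c>0$ and let $\delta=n^{-c}$. There are $(\epsilon,\delta)$-DP algorithms, running in expected polynomial time, that achieve*

*(a) an $\big(O(\sqrt{\log n}),\ O(n^2(\log\log n)^{32}/\epsilon)\big)$-approximation;*

*(b) an $\big(O(\log^4n),\ O(n^2/\epsilon)\big)$-approximation.*

Hidden constants may depend on $c$, and we have not optimized the exponents. Both algorithms work top-down with the following primitive.

**Definition 1.** An *$(a,b,\beta)$-splitter* is a polynomial-time algorithm with the following properties, for any fixed $c$ and all large $n$. Given $w$ and $\epsilon$, it is $(\epsilon,O(n^{-c}))$-pair-private. It returns a possibly empty set $S$ with $|S|\le n/2$, such that
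$$\Pr[|S|\ge\beta n]=\Omega(1),\qquad \mathbb E\,w(\partial S)\le a\,\mathrm{bal}(w)\frac{\mathbb E|S|}n+\frac{bn}\epsilon.$$
Here $a,b,1/\beta\ge1$ are nondecreasing functions of $n$.

**Lemma 3.** *An $(a,b,\beta)$-splitter yields an $(\epsilon,n^{-c})$-DP, expected polynomial-time $\big(2a+O(\sqrt{\log n}),\ O(b\beta^{-3}n^2/\epsilon)\big)$-approximation.*

The proof is in Appendix B. Theorem 2 follows from Lemma 3 and the next two lemmas, which are the subject of Section 6.

**Lemma 4.** *There is an $(O(\log^4n),O(1),1/400)$-splitter.*

**Lemma 5.** *There is an $(O(\sqrt{\log n}),O(m^{20}),m^{-4})$-splitter, where $m=\lceil\ln\ln n\rceil$.*

### 5.2 A Recursive Exponential Mechanism

**Theorem 3.** *Let $0\le\gamma\le1$ and $k=\min\{n,\lceil4/\gamma\rceil\}$. There is an $(\epsilon,0)$-DP $\big(1+\gamma,\ 32n^2\ln(4k)/\epsilon\big)$-approximation.*

The algorithm searches a smaller family of trees, one scale at a time. A *top* of a set $U$ is a partition of $U$ into at most $k$ blocks, each of size at most $|U|/2$, together with a binary tree on the blocks. A tree is *coarse* if it is a single leaf, or a top with a coarse tree on each block.

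**Lemma 6.** *For every tree $T$ on $r\le n$ leaves, there is a coarse tree $T'$ with $d_{T'}\le(1+\gamma)d_T$ on all pairs.*

*Proof.* We use induction on $r$, the case $r=1$ being trivial. The nodes with more than $r/2$ leaves form a path from the root. Let $H_1,H_2,\dots$ be the subtrees hanging off this path, from the bottom up. Each has at most $r/2$ leaves. For $u\in H_i$ and $v\in H_j$ with $i<j$,
$$d_T(u,v)=|H_1|+\dots+|H_j|>r/2.$$

Start with the $H_i$ as blocks, and repeatedly merge two consecutive blocks of total size at most $\gamma r/2$. At the end, any two consecutive blocks together exceed $\gamma r/2$, so there are at most $k$ blocks. Join them in order, one at a time, to form a top.

A pair in different blocks gains at most $\gamma r/2\le\gamma d_T(u,v)$ in distance. Inside each block, apply induction to the restriction of $T$, whose distances are at most $d_T$. ∎

*Proof of Theorem 3.* For a top $\tau$ of $U$, let $q_U(\tau)$ be the least cost on $w[U]$ of a coarse tree with top $\tau$. Begin with $U=V$ at depth $0$. At depth $j$, if $|U|\ge 2$, draw $\tau_U$ with probability proportional to
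$$\exp\Big(-\frac{\epsilon_j\,q_U(\tau)}{2|U|}\Big),\qquad\epsilon_j=\frac\epsilon{(j+1)(j+2)},$$
and recurse on its blocks.

The score $q_U$ is $|U|$-Lipschitz in $w[U]$ for the $\ell_1$ norm. So this exponential mechanism (McSherry and Talwar, 2007) has privacy loss at most $\epsilon_j\|w[U]-w'[U]\|_1$. Sets at one depth are disjoint and $\sum_j\epsilon_j=\epsilon$, which proves privacy.

A set $U$ has at most $(4k)^{|U|}$ tops, since there are at most $4^{|U|}$ shapes and $k^{|U|}$ assignments to blocks. The standard bound on the expected score gives
$$\mathbb E\big[q_U(\tau_U)-\min q_U\big]\le2|U|^2\ln(4k)/\epsilon_j.$$
These differences telescope over the recursion to $\mathrm{cost}_w(T)-\min q_V$. By Lemma 6, $\min q_V\le(1+\gamma)\mathrm{OPT}$. Finally, $\sum|U|^2\le2^{-j}n^2$ at depth $j$, and $\sum_j(j+1)(j+2)2^{-j}=16$. ∎

**Corollary 1.** *For $0\le\gamma\le1/2$ and $0\le\delta\le\epsilon/n$, the optimal additive error of an $(\epsilon,\delta)$-DP algorithm with ratio $1+\gamma$ is $\Theta\big(\frac{n^2}\epsilon\log\min\{n,1/\gamma\}\big)$.*

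## 6 Private Balanced Cuts

Both splitters start from a vector $g$ that is correlated with a cheap cut (Section 6.1). Releasing $g$ directly requires noise much larger than its entries. Section 6.2 shows that such a faint signal is enough when the cut is very cheap. Section 6.3 avoids the large noise by averaging $g$ over hidden clusters.

Throughout, $n$ is large. It suffices to prove $(O(\epsilon),O(n^{-c}))$-pair-privacy, since $\epsilon$ can be rescaled by a constant.

### 6.1 A Stable Vector Correlated with a Cheap Cut

Let $\mathcal K$ be the set of positive semidefinite matrices $X$ with unit diagonal such that $d_X(u,v)=2-2X_{uv}$ obeys the triangle inequality and $\sum_{(u,v)\in V^2}d_X(u,v)\ge n^2$. Put $\mu(w)=\min_{X\in\mathcal K}\langle w,d_X\rangle$. This function is $4$-Lipschitz in $\ell_1$. The $\pm1$ vector of a $\frac14$-balanced cut gives a feasible matrix, so $\mu(w)\le4\,\mathrm{bal}(w)$.

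The procedure $\mathsf{Hint}(w,\lambda)$ computes
$$X=\arg\min_{X\in\mathcal K}\ \langle w,d_X\rangle+\lambda\,\mathrm{tr}(X\ln X),$$
draws $z\sim\mathcal N(0,I)$, and returns $g=\mathrm{clip}(X^{1/2}z)$. Let $\alpha=10^6\sqrt{\ln n}$.

**Lemma 7.**

*(a) $\langle w,d_X\rangle\le\mu(w)+\lambda n\ln n$.*

*(b) Change one weight by $t$ and keep the same $z$. With probability at least $1-n^{-c}$, the new output $g'$ satisfies $\|g-g'\|_2=O(\sqrt{\log n})\cdot\min\{t/\lambda,\sqrt{t/\lambda}\}$.*

*(c) With probability at least $1/20$, there is a set $S^*$ with $g^\circ(S^*)\ge n/20$ and $w(\partial S^*)\le\alpha\langle w,d_X\rangle$.*

The proof is in Appendix C.1, which also treats numerical accuracy.

### 6.2 A Splitter with Optimal Additive Error

Let $\kappa=(200\alpha)^2\ln^3n=O(\log^4n)$ and $\rho=\kappa^{-1/2}\ln^{-3/2}n$.

> **Algorithm 1.**
> 1. Set $\hat\mu=(\mu(w)+\mathrm{Lap}(4/\epsilon))_++n/(\kappa\epsilon)$ and $p=n/(\kappa\hat\mu)$.
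> 2. Draw $N\sim\mathrm{Poi}(pw)$ and $g=\mathsf{Hint}(N,1/(\kappa\ln n))$.
> 3. Set $h=\rho g^\circ+\mathrm{Lap}(1)^V$, and return the smaller side of $\mathsf{Cut}_1(N,h)$.

The returned cut is cheap by Lemma 1. The difficulty is to show that it is balanced.

**Lemma 8.** *Fix $N$ and $g\in[-1,1]^V$. Suppose some $S^*$ has $g^\circ(S^*)\ge n/20$ and $N(\partial S^*)\le\rho n/50$. Then step 3 returns a set of expected size at least $n/200$.*

*Proof.* Identify sets with vectors $x\in\{\pm1\}^V$, and multiply vectors coordinatewise. Define
$$\Phi(r)=\max_x\big[\tfrac12\langle r,x\rangle-N(\partial x)\big].$$
Let $y=\rho g^\circ$, let $\tau$ be the vector of $S^*$, and let $\zeta$ be the sum of the two noise vectors in step 3. The algorithm computes the maximizer $x$ for $\Phi(\zeta+y)$. Let $s$ be the size of its smaller side.

Since $N(\partial(\tau x'))\le N(\partial x')+N(\partial\tau)$ for all $x'$, we have $\Phi(r)\ge\Phi(\tau r)-N(\partial\tau)$. The vector $\tau\zeta$ has the law of $\zeta$, so
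$$\mathbb E\Phi(\zeta+y)\ge\mathbb E\Phi(\zeta+\tau y)-\rho n/50.$$
As $\Phi$ is even, the two variables $\Phi(\zeta\pm\tau y)$ have the same mean. Each has variance $O(n)$ by the Efron–Stein inequality. Therefore
$$\mathbb E\max_\pm\Phi(\zeta\pm\tau y)\le\mathbb E\Phi(\zeta+y)+\rho n/50+O(\sqrt n).$$

On the other hand, evaluating both objectives at $x$ gives
$$\max_\pm\Phi(\zeta\pm\tau y)\ge\Phi(\zeta+y)-\tfrac12\langle y,x\rangle+\tfrac12|\langle\tau y,x\rangle|.$$
The vector $x$ differs from $\mathbf 1$ or $-\mathbf 1$ in $s$ places. Also $\|y\|_\infty\le2\rho$, $\langle y,\mathbf 1\rangle=0$ and $\langle\tau y,\mathbf 1\rangle\ge\rho n/10$. Hence $\langle y,x\rangle\le4\rho s$ and $|\langle\tau y,x\rangle|\ge\rho n/10-4\rho s$.

Together these give $\rho n/20-4\rho\,\mathbb Es\le\rho n/50+O(\sqrt n)$. Since $\sqrt n=o(\rho n)$, the lemma follows. ∎

*Proof of Lemma 4.* **Privacy.** Step 1 is a Laplace mechanism. Adding $1_{uv}$ to $N$ moves $\rho g^\circ$ by $O(1/\sqrt{\log n})$ in $\ell_2$, except with probability $n^{-c}$, by the square-root bound in Lemma 7(b). By Fact 1 and Lemma 1, the outputs on $N$ and $N+1_{uv}$ are $(O(1),O(n^{-c}))$-close. Now apply Lemma 2(a), noting that $p\le\epsilon$.

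**Balance.** With probability at least $1/2$ we have $\hat\mu\ge\mu(w)$. In that case Lemma 7(a) gives
$$\mathbb E\langle N,d_X\rangle\le p\mu(w)+n/\kappa\le2n/\kappa.$$
By Markov's inequality and Lemma 7(c), with constant probability there is a set $S^*$ with $g^\circ(S^*)\ge n/20$ and $N(\partial S^*)\le4\alpha n/\kappa=\rho n/50$. Lemma 8 then gives $\Pr[|S|\ge n/400]=\Omega(1)$.

**Cost.** Condition on $\hat\mu$. Lemma 1 gives $\mathbb E\,N(\partial S)=O(n)$, so Lemma 2(b) gives $\mathbb E\,w(\partial S)=O(n/p)=O(\kappa\hat\mu)$. Averaging over $\hat\mu$, this is $O(\kappa\,\mathrm{bal}(w)+n/\epsilon)$. It has the required form because $\mathbb E|S|=\Omega(n)$. ∎

### 6.3 A Splitter with Ratio $O(\sqrt{\log n})$

We assign the vertices fractionally to about $n/\mathrm{polylog}\,n$ random centers. The average of $g$ over such a cluster can be released with very little noise. The assignment is built in a few rounds, each of which keeps a $1/m$ fraction of the centers and reassigns the vertices along a flow. If a flow cannot be routed, a cheap cut appears instead.

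The assignment itself is never released. It is used only through noisy vectors, passed down one level at a time. Set
$$m=\lceil\ln\ln n\rceil,\quad J=\lceil6m/\ln m\rceil,\quad\theta=m^{-3},\quad\beta=m^{-4},\quad\nu=m^{-8},\quad Q=m^{15}.$$
For large $n$ we have $J<m$, $\ \ln^6n\le m^J\le(m+1)^{J+2}\le\ln^7n$, and $4^J=(\ln n)^{o(1)}$.

**Routing.** The procedure $\mathsf{Route}(N,\hat c)$ takes integer weights $N$ and a vector $\hat c\ge0$ with $Q\hat c$ integral. It draws i.i.d. integers $\zeta_v$ with $\Pr[\zeta_v=i]\propto e^{-|i|}$. Among integer flows $f$ with $f_{uv}=-f_{vu}$ and $|f_{uv}|\le N_{uv}$, it finds the one minimizing
$$\big\|\big(Q(\mathbf 1-\hat c)+\zeta-\mathrm{div}f\big)_+\big\|_1,\qquad \mathrm{div}f(v)=\sum_uf_{vu}.$$
Ties are broken lexicographically, for a fixed order and orientation of the pairs. This is a minimum-cost flow computation. Put
$$I_v=Q+\sum_u(f_{uv})_+,\qquad O_v=Q\hat c_v+\sum_u(f_{vu})_+,\qquad Z_v=\max\{I_v,O_v\}.$$
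A particle at $v$ moves to $u$ with probability $(f_{vu})_+/Z_v$, stops with probability $Q\hat c_v/Z_v$, and is lost otherwise. The procedure returns the matrix $\pi$, where $\pi(u,v)$ is the probability that a particle started at $u$ stops at $v$. This matrix solves a linear system and depends only on $f$ and $\hat c$.

**Lemma 9.**

*(a) For any integer flow $f$, the rows of $\pi$ sum to at most $1$, and column $v$ sums to at most $\hat c_v$. Changing $f$ by one unit on one pair changes $\pi$ by at most $8/Q$ in $\|\cdot\|_1$.*

*(b) For every semimetric $d$, $\ \sum_{u,v}\pi(u,v)d(u,v)\le\langle N,d\rangle/Q$.*

*(c) $Q(n-\|\pi\|_1)\le\max_S[Q(\mathbf 1-\hat c)(S)-N(\partial S)]+2\|\zeta\|_1$.*

*(d) Let $F\ge0$ be a function on integer flows with $F(f\pm1_{uv})\le2F(f)$ for all $f$. Then $\mathbb EF(f)$ on input $N+1_{uv}$ is at most $45$ times its value on input $N$.*

**The hierarchy.** The algorithm builds sets $V=V_0\supseteq\dots\supseteq V_J$ and nonnegative $V_j\times V_{j+1}$ matrices $A_j$. The assignment to $V_j$ is $P_j=A_0\cdots A_{j-1}$, with $P_0=I$. Let $D_j(x)$ be the sum of column $x$ of $P_j$, and define
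$$\bar P_j(u,x)=\frac{P_j(u,x)}{D_j(x)+\theta m^j}.$$
For $y_j\in[-1,1]^{V_j}$, the procedure $\mathsf{Down}_j(y_j)$ computes
$$y_i=\mathrm{clip}\big(A_iy_{i+1}+\mathrm{Lap}(\nu)^{V_i}\big),\qquad i=j-1,\dots,0,$$
with fresh noise. It returns $y_0$, an estimate of $P_jy_j$.

> **Algorithm 2.**
> 1. Set $\hat\mu=(\mu(w)+\mathrm{Lap}(4/\epsilon))_++m^{20}n/(\alpha\epsilon)$, $\ \Lambda=100\alpha\hat\mu/n$, and $p=2Q/(\beta\Lambda)$.
> 2. For $j=0,\dots,J-1$:
>    - Keep each element of $V_j$ independently with probability $1/m$ to form $V_{j+1}$. Let $c_j=(m+1)P_j\mathbf 1_{V_{j+1}}$.
>    - Let $\hat c_j$ be $(m+1)\,\mathsf{Down}_j(\mathbf 1_{V_{j+1}})_+$, rounded down to multiples of $1/Q$.
>    - Let $S_j=\mathsf{Cut}_{\epsilon/m}(w,\beta\Lambda(\mathbf 1-\hat c_j))$.
>    - Draw $N_j\sim\mathrm{Poi}(pw)$ and let $\pi_j=\mathsf{Route}(N_j,\hat c_j)$.
>    - For $x\in V_{j+1}$, let $B_j(v,x)=(m+1)P_j(v,x)/\max\{c_j(v),\hat c_j(v)\}$, with $0/0=0$. Set $A_j=\bar P_j^{\top}\pi_jB_j$.
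> 3. Let $g=\mathsf{Hint}(w,\hat\mu/(n\ln n))$ and $h=\mathsf{Down}_J\big(\mathrm{clip}(\bar P_J^\top g+\mathrm{Lap}(\nu)^{V_J})\big)$. Let $S_J=\mathsf{Cut}_{\epsilon/m}(w,\Lambda h^\circ)$.
> 4. If $S_J$ is $\frac1{100}$-balanced, return its smaller side. Otherwise return the smaller side of the first $\beta$-balanced $S_j$ with $j<J$, or $\emptyset$ if there is none.

Privacy rests on the next lemma. A perturbation of $P_j$ grows by a factor of at most $m+7$ per round, while the clusters grow by a factor of $m$. Over $J<m$ rounds, its relative size grows only by a constant.

**Lemma 10.** *Fix all $V_j$, all $\hat c_j$, and all $\pi_j$ with $j\ne i$. Changing the flow of round $i$ by one unit on one pair changes each $A_j$, and also $\bar P_J$, by $O(m^4/Q)$ in $\|\cdot\|_1$.*

Appendix C proves Lemmas 9 and 10, and then shows that Algorithm 2 satisfies Lemma 5.

## 7 Conclusion

We determined the optimal additive error of private hierarchical clustering for every ratio between $1$ and $3/2$. We also attained the optimal error $O(n^2/\epsilon)$ efficiently, with a polylogarithmic ratio. At ratio $O(\sqrt{\log n})$ a factor $(\log\log n)^{O(1)}$ remains, and we do not know how to remove it. The efficient algorithms have very large constants and need $\delta>0$, so practical and pure DP versions are also open.

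## References

- S. Arora, S. Rao, U. Vazirani. Expander flows, geometric embeddings and graph partitioning. *J. ACM*, 2009.
- B. Barak, D. Steurer. *Proofs, beliefs, and algorithms through the lens of sum-of-squares.* Lecture notes, 2016.
- M. Bun, T. Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. *TCC*, 2016.
- R. Chandra, M. Dinitz, C. Fan, Z. Zou. Differentially private algorithms for graph cuts: a shifting mechanism approach and more. 2026.
- M. Charikar, V. Chatziafratis. Approximate hierarchical clustering via sparsest cut and spreading metrics. *SODA*, 2017.
- V. Cohen-Addad, V. Kanade, F. Mallmann-Trenn, C. Mathieu. Hierarchical clustering: objective functions and algorithms. *J. ACM*, 2019.
- M. Dalirrooyfard, S. Mitrović, Y. Nevmyvaka. Nearly tight bounds for differentially private multiway cut. *NeurIPS*, 2023.
- S. Dasgupta. A cost function for similarity-based hierarchical clustering. *STOC*, 2016.
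- C. Deng, J. Gao, J. Upadhyay, C. Wang, S. Zhou. On the price of differential privacy for hierarchical clustering. *ICLR*, 2025.
- J. Ding, Z. Zhuang. Long range order for random field Ising and Potts models. *Comm. Pure Appl. Math.*, 2024.
- C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. *TCC*, 2006.
- M. Eliáš, M. Kapralov, J. Kulkarni, Y. T. Lee. Differentially private release of synthetic graphs. *SODA*, 2020.
- M. Eliáš, G. Kamath, J. Kulkarni, G. Z. Li, J. Liu, S. Mahabadi, P. Peng, J. Tarnawski, H. Xu, Z. Zou. Polynomial-time differentially private synthetic graph release with nearly-linear additive error. arXiv:2611.06670, 2026.
- B. Ghazi, P. Kamath, R. Kumar, P. Manurangsi, A. Sealfon. Individualized privacy accounting via subsampling with applications in combinatorial optimization. *ICML*, 2024.
- J. Imola, A. Epasto, M. Mahdian, V. Cohen-Addad, V. Mirrokni. Differentially-private hierarchical clustering with provable approximation guarantees. arXiv:2302.00037, 2023.
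- J. Imola, R. Pagh, L. Retschmeier. Lower bounds for private graph optimization problems using reconstruction attacks. arXiv:2609.10877, 2026.
- R. Khandekar, S. Rao, U. Vazirani. Graph partitioning using single commodity flows. *J. ACM*, 2009.
- N. Li, W. Qardaji, D. Su. On sampling, anonymization, and differential privacy. *ASIACCS*, 2012.
- C. Liu, B. Meng. Tight bounds for differentially private cut release. arXiv:2611.19538, 2026.
- F. McSherry, K. Talwar. Mechanism design via differential privacy. *FOCS*, 2007.

## A Omitted Proofs from Section 3

### A.1 Proof of Lemma 1

The inequality follows from optimality and $|\xi(S)-\xi(S')|\le\|\xi\|_1$. Taking $S'=\emptyset$ gives the last claim.

For privacy, let $w'$ differ from $w$ by $t$ on $uv$, and fix an output $S$. Shift each of $\xi_u,\xi_v$ by $+t$ if that vertex is in $S$, and by $-t$ otherwise. A competitor that agrees with $S$ on $u$ and $v$ is unaffected relative to $S$. Any other competitor loses at least $t$ from the shift and gains at most $t$ from the change of weight. So if $S$ is the maximizer for $(w,\xi)$, it is the maximizer for $w'$ and the shifted noise. The shift changes the noise density by a factor of at most $e^{\epsilon t}$. ∎

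### A.2 Proof of Lemma 2

(a) Let $q(M)=\Pr[\mathcal B(M)\in O]$ and $\bar q(w)=\mathbb Eq(N)$. Differentiating the Poisson law gives
$$\frac{\partial\bar q}{\partial w_{uv}}=p\,\mathbb E[q(N+1_{uv})-q(N)]\in\big[-p\bar q,\ p(C\bar q+\delta)\big].$$
So $\bar q+\delta$ changes by a factor of at most $e^{Cpt}$ when $w_{uv}$ moves by $t$ in either direction.

(b) We have $\mathbb Ee^{-N(\partial S)}=\exp(-(1-1/e)p\,w(\partial S))\le\exp(-\frac p2w(\partial S))$. Summing over the $2^n$ sets and applying Jensen's inequality bounds the expected maximum by $n\ln2$. ∎

## B Omitted Proofs from Section 5

### B.1 Proof of Lemma 3

**Algorithm.** A cluster $U$ has *class* $j$ if $2^{-j-1}n<|U|\le2^{-j}n$. Start from $V$ and process the classes in increasing order. Each cluster of class $j$ with more than $n^{1/4}$ vertices starts a *run*. The run repeatedly calls the splitter on $w[U]$, splits off the returned set $S$ if it is nonempty, and continues with $U\setminus S$. It ends when $U$ leaves class $j$ or has at most $n^{1/4}$ vertices. The $i$-th call of the run has budget
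$$\epsilon_{j,i}=\frac{\epsilon}{2(j+1)(j+2)\,i(i+1)}.$$
A set that is split off has a higher class. Hence the runs of class $j$ are disjoint, and there are at most $2^{j+1}$ of them.

At the end, release $\tilde w=(w+\mathrm{Lap}(2/\epsilon))_+$, with independent noise on each pair. Finish each remaining cluster $U$ by running the non-private $O(\sqrt{\log n})$-approximation on $\tilde w[U]$. For bounded $n$, use only this last step.

**Length of a run.** Each call removes a $\beta$ fraction of the cluster with constant probability. So the length $L$ of a run is dominated by a sum of $\min\{n,\lceil1/\beta\rceil\}$ independent geometric variables of constant mean. Thus $\mathbb EL^3=O(\beta^{-3})$, the expected time is polynomial, and all runs have length at most $n^2$ except with probability $e^{-n}$.

**Privacy.** Change one weight by $t$. For each $(j,i)$, at most one call contains that pair. Every call has more than $n^{1/4}$ vertices, so its additive privacy parameter can be made an arbitrarily small inverse polynomial $\delta_0$ in $n$. Compose over all $j$ and all $i\le n^2$, and then with the release of $\tilde w$. The algorithm is $(\epsilon,O(n^3\delta_0+e^{-n}))$-pair-private, and hence $(\epsilon,n^{-c})$-DP.

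**Cost.** A call on $U$ contributes $|U|\cdot w[U](\partial S)$. Its conditional expectation is at most
$$a\,\mathrm{bal}(w[U])\,\mathbb E|S|+b|U|^2/\epsilon_{j,i}.$$
In expectation, the second terms sum to at most
$$\sum_j2^{j+1}\cdot4^{-j}n^2\cdot O\big((j+2)^2\beta^{-3}b/\epsilon\big)=O(b\beta^{-3}n^2/\epsilon).$$

For the first terms, let $T^*$ be an optimal tree. Its maximal subtrees with at most $|U|/2$ leaves divide $U$ into pieces, and some union of these pieces is $\frac14$-balanced in $U$. So $\mathrm{bal}(w[U])$ is at most the weight of the pairs $uv$ in $U$ with $|U|<2d_{T^*}(u,v)$.

For a fixed pair $uv$, the calls that charge it act on nested clusters of size less than $2d_{T^*}(u,v)$. Each of them shrinks the cluster containing $u$ by at least $|S|$. Therefore
$$\sum_{\text{calls}}|S|\,\mathrm{bal}(w[U])\le\sum_{uv}2w_{uv}d_{T^*}(u,v)=2\,\mathrm{OPT}.$$

On a final cluster $U$, the costs of any tree under $w$ and $\tilde w$ differ by at most $|U|\,\|w[U]-\tilde w[U]\|_1$, which has mean $O(|U|^3/\epsilon)$. The optima of the final clusters sum to at most $\mathrm{OPT}$. So the last step costs $O(\sqrt{\log n})(\mathrm{OPT}+n^{3/2}/\epsilon)$ in expectation. ∎

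## C Omitted Proofs from Section 6

### C.1 Proof of Lemma 7

(a) Since $\mathrm{tr}X=n$, we have $0\le\mathrm{tr}(X\ln X)\le n\ln n$ on $\mathcal K$.

(b) The minimizers $X,X'$ are positive definite, because at a singular matrix the derivative of the objective toward $I\in\mathcal K$ is $-\infty$. Adding their first-order optimality conditions gives
$$\lambda\langle\ln X-\ln X',X-X'\rangle\le t\,|d_X(u,v)-d_{X'}(u,v)|.$$
Let $\Delta=\|X^{1/2}-X'^{1/2}\|_F$. Expand the left side in the two eigenbases and use $(x-y)(\ln x-\ln y)\ge4(\sqrt x-\sqrt y)^2$. This shows that it is at least $4\lambda\Delta^2$. The rows of both square roots are unit vectors, so the right side is at most $4t\min\{1,\Delta\}$. Hence $\Delta\le\min\{t/\lambda,\sqrt{t/\lambda}\}$.

By Gaussian concentration, $\|(X^{1/2}-X'^{1/2})z\|_2\le\Delta(1+\sqrt{2c\ln n})$ with probability at least $1-n^{-c}$. Clipping does not increase distances.

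(c) Write $d=d_X$ and $G=X^{1/2}z$, so that $\mathbb E(G_u-G_v)^2=d(u,v)$. With $\eta=10^{-4}$, define
$$F_s(v)=\max_{u:\,d(u,v)\le s}G_u,\qquad f_v=\mathrm{clip}\Big(\frac1\eta\int_0^\eta\big(F_s(v)-\mathbb EF_s(v)\big)\,ds\Big).$$
The variable $F_s(v)-G_v$ is a $\sqrt s$-Lipschitz function of $z$. By the Gaussian Poincaré inequality, its variance is at most $s$. It follows that $\mathbb E|f_v-g_v|\le\sqrt\eta$.

Let $R=\max G-\min G$, so that $\mathbb ER\le2\sqrt{2\ln n}$. The triangle inequality gives $F_s(u)\le F_{s+d(u,v)}(v)$, and therefore
$$\int_0^\eta\big(F_s(u)-F_s(v)\big)ds\le\int_0^{d(u,v)}\big(F_{\eta+s}(v)-F_s(v)\big)ds\le R\,d(u,v).$$
By symmetry, $|f_u-f_v|\le(R+\mathbb ER)\,d(u,v)/\eta$. Let $S=\{v:f_v>\tau\}$, with $\tau$ uniform in $[-1,1]$. Then
$$\mathbb E\,w(\partial S)\le\mathbb ER\,\langle w,d\rangle/\eta\le\alpha\langle w,d\rangle/20.$$

Next, $\mathbb E[g_uG_v]=\sigma X_{uv}$, where $\sigma=\Pr[|G_u|\le1]>0.68$. So $\mathbb E[(g_u-g_v)(G_u-G_v)]=\sigma d(u,v)$, and Cauchy–Schwarz gives $\mathbb E(g_u-g_v)^2\ge\sigma^2d(u,v)$. Summing over pairs, $\mathbb E\|g^\circ\|_2^2\ge\sigma^2n/2\ge0.23n$. Thus
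$$\mathbb E\,g^\circ(S)=\tfrac12\mathbb E\langle g^\circ,f\rangle\ge\tfrac12\big(\mathbb E\|g^\circ\|_2^2-2\,\mathbb E\|f-g\|_1\big)\ge n/10.$$
Since $g^\circ(S)\le\frac12\|g^\circ\|_1\le n/2$ always holds, we have $g^\circ(S)\ge n/20$ with probability at least $1/10$. By Markov's inequality, $w(\partial S)>\alpha\langle w,d\rangle$ with probability at most $1/20$. ∎

**Numerical accuracy.** The matrix $I$ is strictly feasible and the regularizer is strongly convex on $\mathcal K$. So the ellipsoid method computes $\mu$ and $X^{1/2}$ to any inverse-polynomial accuracy in polynomial time. Both splitters use $\mu$ and $g$ only through Laplace releases. Such errors therefore change the output law by at most $n^{-c}$ in total variation, and the cost bounds hold for every $g\in[-1,1]^V$.

### C.2 Proof of Lemma 9

Start $Q$ particles at each vertex. By induction on the number of steps, the expected number of visits to $v$ is at most $I_v\le Z_v$. In particular, every particle eventually stops or is lost.

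(a) The row bound is immediate. The expected number of particles stopping at $v$ is at most $Q\hat c_v$, which is the column bound.

A unit change of $f$ alters the transition law only at the two endpoints. At an endpoint $v$, it alters the law by at most $2/Z_v$ in total variation. Under a step-by-step coupling, at most $4$ particles diverge in expectation. Hence $Q\|\pi-\pi'\|_1\le8$.

(b) Each pair $uv$ is crossed at most $|f_{uv}|\le N_{uv}$ times in expectation. Apply the triangle inequality along each trajectory.

(c) At most $(I_v-O_v)_+$ particles are lost at $v$ in expectation, and $I-O=Q(\mathbf 1-\hat c)-\mathrm{div}f$. For an integer vector $s$, the max-flow min-cut theorem gives
$$\min_f\|(s-\mathrm{div}f)_+\|_1=\max_S[s(S)-N(\partial S)].$$
Take $s=Q(\mathbf 1-\hat c)+\zeta$. Removing $\zeta$ changes each side by at most $\|\zeta\|_1$.

(d) Let $f(N,s)$ denote the flow chosen for this vector $s$. The feasible set for $N+1_{uv}$ is the union of the translates of the feasible set for $N$ by $\sigma1_{uv}$, for $\sigma\in\{-1,0,1\}$. The optimum is also optimal within a translate that contains it, and translation preserves the lexicographic order. So for some $\sigma$,
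$$f(N+1_{uv},s)=f(N,s-\sigma\,\mathrm{div}1_{uv})+\sigma1_{uv}.$$
It follows that
$$F(f(N+1_{uv},s))\le2\sum_\sigma F\big(f(N,s-\sigma\,\mathrm{div}1_{uv})\big).$$
Each of the three shifts changes the probabilities of $\zeta$ by a factor of at most $e^2$, and $6e^2<45$. ∎

### C.3 Proof of Lemma 10

Put $W_j=P_j\bar P_j^\top$ and $\Gamma_j=\pi_jB_j$, so that $P_{j+1}=W_j\Gamma_j$. The following properties follow from the definitions and Lemma 9(a), and we use them in C.4 as well.

- The rows of $\bar P_j^\top$, $\pi_j$, $B_j$, $A_j$ and $P_j$ sum to at most $1$.
- The columns of $\bar P_j^\top$ sum to at most $1/(\theta m^j)$.
- The matrix $W_j$ is symmetric, so its rows and columns sum to at most $1$.
- We have $\hat c_j(v)B_j(v,x)\le(m+1)P_j(v,x)$. Hence $D_{j+1}(x)\le(m+1)D_j(x)\le(m+1)^{j+1}$.

For vectors, define the norm $|y|_*=\max\{\|y_+\|_1,\|(-y)_+\|_1\}$. For matrices, let $\|\cdot\|_*$ be the sum of this norm over the rows. Then $\frac12\|\cdot\|_1\le\|\cdot\|_*\le\|\cdot\|_1$.

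The map $y\mapsto y/\max\{1,\|y\|_1\}$ is $1$-Lipschitz for $|\cdot|_*$ on nonnegative vectors. To see this, suppose $\|y\|_1\ge\|y'\|_1$, and let $s\ge s'\ge1$ be the two denominators. The positive part attains the norm for both $y-y'$ and $y/s-y'/s'$, and $y/s-y'/s'\le(y-y')/s$.

Write $\Delta$ for the change in a quantity, and put $K_j=\|\Delta P_j\|_*$. When $\hat c_j(v)>0$, row $v$ of $B_j$ is the image under this map of $(m+1)P_j(v,\cdot)/\hat c_j(v)$, restricted to $V_{j+1}$. Hence
$$\hat c_j(v)\,|\Delta B_j(v,\cdot)|_*\le(m+1)|\Delta P_j(v,\cdot)|_*.$$
The column bound on $\pi_j$ now gives
$$\|\Delta\Gamma_j\|_*\le(m+1)K_j+\|\Delta\pi_j\|_1.$$

For each column $x$, direct subtraction gives
$$\|\Delta\bar P_j(\cdot,x)\|_1\le\frac{2\|\Delta P_j(\cdot,x)\|_1}{D_j(x)+\theta m^j}.$$
Thus $\|\Delta\bar P_j\|_1\le4K_j/(\theta m^j)$ and $\|\Delta W_j\|_1\le3\|\Delta P_j\|_1\le6K_j$. Combining these bounds,
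$$K_{j+1}\le\|\Delta W_j\|_1+\|\Delta\Gamma_j\|_*\le(m+7)K_j+\|\Delta\pi_j\|_1.$$
Only $\pi_i$ changes, and it changes by at most $8/Q$. Since $j\le J<m$, we get $K_j\le8(m+7)^j/Q=O(m^j/Q)$. This bounds $\|\Delta\bar P_J\|_1$. Finally,
$$\|\Delta A_j\|_1\le\|\Delta\bar P_j\|_1+\frac{\|\Delta\Gamma_j\|_1}{\theta m^j}=O\Big(\frac{m}{\theta Q}\Big)=O(m^4/Q).\qquad∎$$

### C.4 Proof of Lemma 5

Note that $\Lambda\ge100m^{20}/\epsilon$ and $p\le\epsilon/(50m)$. Let $\xi_j$ be the noise used to compute $S_j$, and let $\zeta_j$ be the noise of $\mathsf{Route}$ in round $j$.

**Privacy.** The *transcript* consists of $\hat\mu$, the sets $V_j$ and $S_j$, and all vectors to which $\mathrm{Lap}(\nu)$ noise has been added, taken before clipping. It determines every $\hat c_j$ and the output.

Change one weight by $t$. We replace $w$ by $w'$ in one of its uses at a time and add up the losses. The estimate $\hat\mu$ costs $\epsilon t$. The $J+1$ calls to $\mathsf{Cut}$ together cost at most $\epsilon t$. For the remaining uses, condition on $\hat\mu$.

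*The sample $N_i$.* Condition on everything before $N_i$ is drawn, on $z$, and on all later $V_j$, $N_j$ and $\zeta_j$. Fix an event. Let $F(f)$ be the probability that the transcript lies in this event when round $i$ uses the flow $f$.

Along a fixed transcript, every $\hat c_j$ and every $\pi_j$ with $j\ne i$ is fixed, and the laws of the $S_j$ do not depend on $f$. There are at most $m^2$ noisy vectors. Each has mean $A_jy$ or $\bar P_J^\top g$, where $y$ and $g$ are fixed and have entries in $[-1,1]$. By Lemma 10, a unit change of $f$ changes the log-density of the transcript by
$$O\big(m^2\cdot m^4/(Q\nu)\big)=O(1/m).$$
So $F(f\pm1_{uv})\le2F(f)$. By Lemmas 9(d) and 2(a), this use of $w$ costs at most $45pt$. All $J$ samples together cost at most $\epsilon t$.

*The vector $g$.* Condition on steps 1 and 2. The regularization parameter is at least $1/(\alpha\epsilon\ln n)$. By Lemma 7(b), $\|g-g'\|_2=O(\epsilon t\ln^2n)$, except with probability $n^{-c}$. The row and column bounds on $\bar P_J^\top$ show that its operator norm is at most $(\theta m^J)^{-1/2}\le m^{3/2}/\ln^3n$. Hence
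$$\|\bar P_J^\top(g-g')\|_2/\nu\le\epsilon t/\sqrt{\ln n}.$$
By Fact 1, this use costs $(O(\epsilon t),O(n^{-c}))$.

**Cost.** By Lemma 1, $w(\partial S_J)\le2\Lambda n+\|\xi_J\|_1$, and $w(\partial S_j)\le\beta\Lambda n+\|\xi_j\|_1$ for $j<J$. So the returned set always satisfies
$$w(\partial S)\le200\Lambda|S|+\sum_j\|\xi_j\|_1.$$
Substituting the value of $\Lambda$ and taking expectations gives
$$\mathbb E\,w(\partial S)\le O(\alpha)\,\mathrm{bal}(w)\,\mathbb E|S|/n+O(m^{20}n/\epsilon).$$

**Balance.** Condition on a value $\hat\mu\ge\mu(w)$, an event of probability at least $1/2$. The semimetric $d=d_X$ of step 3 is now fixed, and $\langle w,d\rangle\le2\hat\mu$ by Lemma 7(a).

*Step 1: $\mathsf{Down}$ is accurate.* We have
$$y_0-P_jy_j=\sum_{i<j}P_i(y_i-A_iy_{i+1}).$$
The entries of $A_iy_{i+1}$ lie in $[-1,1]$, so each entry of $y_i-A_iy_{i+1}$ is bounded in absolute value by its fresh noise. Since $\|P_i\|_1\le n$,
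$$\mathbb E\|\mathsf{Down}_j(y_j)-P_jy_j\|_1\le J\nu n.\tag{4}$$

*Step 2: little mass is lost.* Let $Y_j=\max_S[\frac p2w(\partial S)-N_j(\partial S)]$. Let $\mathcal E$ be the event that, for all $j$,
$$|V_j|\le\frac{2n}{m^j},\qquad c_j(V)\ge\Big(1+\frac1m\Big)\|P_j\|_1-\theta n,$$
$$\|\hat c_j-c_j\|_1\le\theta n,\qquad\frac{\|\xi_j\|_1}{\beta\Lambda}+\frac{Y_j+2\|\zeta_j\|_1}Q\le\theta n.$$
Each condition fails with probability $O(\theta)$. For the first two, use Chebyshev's inequality: $|V_j|$ is binomial, and given $P_j$, the sum $c_j(V)$ has mean $(1+\frac1m)\|P_j\|_1$ and variance at most $(m+1)^{J+2}n$. For the last two, use Markov's inequality: the left sides have mean $O(\theta^2n)$, by (4) and Lemma 2(b). Thus $\Pr[\mathcal E]=1-o(1)$.

Suppose that $\mathcal E$ holds and that no $S_j$ with $j<J$ is $\beta$-balanced. We show by induction that
$$\|P_j\|_1\ge(1-5j\theta)n.$$
The induction hypothesis and $\mathcal E$ give $\hat c_j(V)\ge n$. So $r=\mathbf 1-\hat c_j$ has $r(V)\le0$ and entries in $[-m,1]$. One side of $S_j$ has fewer than $\beta n$ vertices, and hence $r(S_j)\le m\beta n=\theta n$. By Lemma 1, every $S$ satisfies
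$$r(S)-\frac{w(\partial S)}{\beta\Lambda}\le\theta n+\frac{\|\xi_j\|_1}{\beta\Lambda}.$$
Since $N_j(\partial S)\ge Q\,w(\partial S)/(\beta\Lambda)-Y_j$, Lemma 9(c) gives $n-\|\pi_j\|_1\le2\theta n$.

From the definitions of $B_j$ and $\bar P_j$,
$$\|\Gamma_j\|_1\ge\|\pi_j\|_1-\|\hat c_j-c_j\|_1\ge(1-3\theta)n,$$
$$\|W_j\|_1=\sum_{x\in V_j}\frac{D_j(x)^2}{D_j(x)+\theta m^j}\ge\|P_j\|_1-2\theta n.$$
The columns of $W_j$ and the rows of $\Gamma_j$ sum to at most $1$. So $\|P_{j+1}\|_1\ge\|W_j\|_1-(n-\|\Gamma_j\|_1)$, which completes the induction. The bound on $\|W_j\|_1$ also holds for $j=J$, and gives $n-\|W_J\|_1=o(n)$.

*Step 3: clusters have small radius.* Let $R_j=\sum_{u,x}P_j(u,x)d(u,x)$. The product $P_{j+1}=P_j\bar P_j^\top\pi_jB_j$ describes a walk of four steps. Start one unit of mass at every vertex and apply the triangle inequality along this walk.

- The first step contributes at most $R_j$.
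- The second contributes at most $R_j$, because $D_j(x)\bar P_j(u,x)\le P_j(u,x)$.
- The third starts with mass at most $1$ at each vertex. By Lemma 9(b) it contributes at most $\langle N_j,d\rangle/Q$, whose mean is at most $4\hat\mu/(\beta\Lambda)\le n/(\alpha\beta)$.
- The fourth starts with mass at most $\hat c_j(v)$ at $v$. It contributes at most $(m+1)\sum_{x\in V_{j+1}}\sum_vP_j(v,x)d(v,x)$, whose mean given $P_j$ is $(1+\frac1m)R_j$.

Hence $\mathbb ER_{j+1}\le4\,\mathbb ER_j+n/(\alpha\beta)$. As $R_0=0$,
$$\mathbb ER_J\le4^Jn/(\alpha\beta)=o(n).$$
The vector $z$ is independent of $W_J$, and $\mathbb E|g_u-g_v|\le\sqrt{d(u,v)}$. Also $\sum_{u,v} W_J(u,v)d(u,v)\le2R_J$. By Cauchy–Schwarz,
$$\mathbb E\sum_{u,v}W_J(u,v)|g_u-g_v|\le\sqrt{2n\,\mathbb ER_J}=o(n).\tag{5}$$

*Step 4: the last cut is balanced.* We have
$$\|h-g\|_1\le\|h-W_Jg\|_1+\sum_{u,v}W_J(u,v)|g_u-g_v|+(n-\|W_J\|_1).$$
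By (4), with the noise of step 3 of the algorithm included, the first term has mean at most $(J+1)\nu n=o(n)$. The second has mean $o(n)$ by (5). The quantity $\|\xi_J\|_1/\Lambda$ also has mean $o(n)$.

Therefore, with probability at least $1/20-o(1)$, these three quantities are $o(n)$, the event $\mathcal E$ holds, and the set $S^*$ of Lemma 7(c) exists. Assume all of this. If some $S_j$ with $j<J$ is $\beta$-balanced, the algorithm returns a set of size at least $\beta n$.

Otherwise, Step 2 gives $\|h-g\|_1=o(n)$. Since $w(\partial S^*)\le2\alpha\hat\mu=\Lambda n/50$, Lemma 1 yields
$$h^\circ(S_J)\ge h^\circ(S^*)-\frac{w(\partial S^*)+\|\xi_J\|_1}\Lambda\ge\frac n{20}-\frac n{50}-o(n)\ge\frac n{50}.$$
The entries of $h^\circ$ sum to zero and lie in $[-2,2]$, so $S_J$ is $\frac1{100}$-balanced. In both cases $|S|\ge\beta n$, and so $\Pr[|S|\ge\beta n]=\Omega(1)$. ∎
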